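# On Certifiable Learnability under General Stochastic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dawid and Tewari showed that a class of binary classifiers can be learned under every stochastic process only if it is online learnable. This excludes even thresholds. We ask instead for an error bar, computed from the sample, that is valid under every process and that shrinks when the data happen to be iid. We characterize the classes that admit such error bars by a new combinatorial parameter, the ordering dimension. There are only two regimes: the optimal width is either $n^{-1/2+o(1)}$ or bounded away from zero. For halfspaces, ReLU networks and all other semialgebraic classes, the width matches the optimal iid rate up to a universal constant and a lower order term. On the other hand, there is a class of VC dimension at most two that admits no shrinking error bar.

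## 1 Introduction

A generalization bound is only as reliable as its assumption about how the data were generated. Independence and mixing are assumptions about a joint distribution from which we usually see a single path, and a single path cannot verify them.

Dawid and Tewari (2020) removed such assumptions altogether. They judge a classifier by its conditional expected loss, averaged along the realized path. This is the usual risk when the data are iid, and it makes sense for every process. They proved that learnability in this sense is equivalent to finite Littlestone dimension. Thresholds, halfspaces and neural networks all have infinite Littlestone dimension. It therefore seems that one must choose between a useful class and a guarantee that does not rest on an unverifiable assumption.

We show that this choice can usually be avoided, and we determine exactly when. Let the learner report an error bar along with its classifier. The error bar must be *valid under every stochastic process*. It may be wide on suspicious samples, but it must shrink on iid samples. We call a class *certifiably learnable* if this is possible. We prove three results.

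* A class is certifiably learnable if and only if its *ordering dimension* is finite. In that case, empirical risk minimization has an error bar of expected width $n^{-1/2+o(1)}$ (Theorem 6).
* Every class definable in an NIP structure is certifiably learnable. This includes fixed neural network architectures with ReLU, sigmoid or softmax units. For a semialgebraic class of VC dimension $d$, the width is $O(\sqrt{d/n})$ plus a term of order $\mathrm{polylog}(n)/n$ (Theorem 8).
* Finite VC dimension is not sufficient (Theorem 9). Certifiable learnability thus lies strictly between online and iid learnability.

Sections 2 and 3 fix notation and recall what is known. Section 4 gives the definition and the characterization, and Section 5 applies them to particular classes. The combinatorial part of the upper bound and the proofs of the lower bounds are in the appendices.

### 1.1 Related Work

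VC theory has been extended to mixing processes (Yu, 1994), to ergodic processes (Adams and Nobel, 2010), to smoothed and distributionally constrained adversaries (Haghtalab et al., 2021; Blanchard et al., 2026), and to processes that the learner can simulate (Voitovych et al., 2026). In these results the guarantee depends on a property of the process. In ours, only the width of the error bar does.

Bounds for arbitrary processes have been based on sequential complexities (Rakhlin et al., 2015; Kuznetsov and Mohri, 2015; Alon et al., 2021). Their worst case versions do not vanish for thresholds, and their expected versions depend on the unknown law. Rakhlin and Sridharan (2017) showed how online prediction strategies yield data dependent martingale inequalities. Lemma 3 is in that spirit.

Our definition is modeled on testable learning (Rubinfeld and Vasilyan, 2023). There the data are known to be iid, and an assumption on their marginal distribution is tested. Here the assumption in question is iid sampling itself. To our knowledge, the resulting notion of learnability has not been studied.

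Our proofs use an online game with abstentions. It resembles the adversarial injection model of Goel et al. (2023), studied further by Yu and Blanchard (2026) and Edelman and Goel (2026). In our game the predictor knows which points are injected, but the injected points and the target may depend on the future of the sample. The potential in Lemma 7 adapts the shattering probabilities of Hanneke (2012) and Goel et al. (2023). The auxiliary classes in that lemma play the role of the reduction dimension of Yu and Blanchard. The counting argument in Appendix A was inspired by bounds on families of permutations of bounded VC dimension (Raz, 2000; Cibulka and Kynčl, 2012).

## 2 Preliminaries

Let $\mathcal X$ be a set, let $\mathcal Z=\mathcal X\times\{\pm1\}$, and let $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$ contain at least two functions. We use the $0$-$1$ loss $\ell((x,y),f)=\mathbf 1[f(x)\ne y]$ and write $\ell(P,f)=\mathbb E_{z\sim P}\,\ell(z,f)$. For $V\subseteq\mathcal F$, let $V_{x,y}=\{f\in V:f(x)=y\}$. The letter $C$ denotes a universal constant that may change from line to line. Throughout, $n\ge2$.

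Let $Z_t=(X_t,Y_t)$, $t\in[n]$, be adapted to a filtration $(\mathcal A_t)_{t=0}^n$. Unless we say otherwise, this is the natural filtration. Let $P_t$ be the conditional law of $Z_t$ given $\mathcal A_{t-1}$, and let $\bar P_n=\frac1n\sum_tP_t$. Define the regret and the uniform deviation by
$$
\rho_n(f)=\ell(\bar P_n,f)-\inf_{g\in\mathcal F}\ell(\bar P_n,g),\qquad
\Delta_n=\sup_{f\in\mathcal F}\Big|\frac1n\sum_{t=1}^n\big(\ell(P_t,f)-\ell(Z_t,f)\big)\Big| .
$$
Any output $\hat f_n$ of empirical risk minimization (ERM) satisfies $\rho_n(\hat f_n)\le2\Delta_n$.

To treat arbitrary classes without measurability conditions, we take all probability spaces to be countable. For semialgebraic classes this restriction is unnecessary, as explained in Section 5.1.

We use the following standard facts about a class of VC dimension $d$ and points $x_{1:n}$ (Haussler, 1995; Anthony and Bartlett, 1999).

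* The class has at most $(n+1)^d$ restrictions to these points.
* For $\eta\in(0,1]$, it has a subset of size at most $(2/\eta)^{Cd}$ that approximates every member up to $\eta n$ disagreements.
* For independent uniform signs $\xi_t$, we have $\mathbb E\sup_f\sum_t\xi_tf(x_t)\le C\sqrt{dn}$.

We also use the Chernoff and Hoeffding bounds for sampling without replacement (Hoeffding, 1963).

## 3 Learnability in the IID and General Settings

A tree $\mathbf x$ of depth $j$ assigns a value $\mathbf x_t(\epsilon_{1:t-1})$ to each $t\in[j]$ and $\epsilon_{1:t-1}\in\{\pm1\}^{t-1}$. We omit the argument when the path $\epsilon$ is clear. The Littlestone dimension $\mathrm{Ldim}(\mathcal F)$ is the supremum of the depths of $\mathcal X$-valued trees such that, for every path $\epsilon$, some $f\in\mathcal F$ has $f(\mathbf x_t)=\epsilon_t$ for all $t$. The following theorem summarizes the two known extremes.

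**Theorem 1** (Vapnik and Chervonenkis, 1971; Dawid and Tewari, 2020). *There are rules $\hat f_n:\mathcal Z^n\to\mathcal F$ with $\mathbb E\rho_n(\hat f_n)\to0$*

1. *uniformly over iid processes if and only if $\mathrm{VCdim}(\mathcal F)<\infty$;*
2. *uniformly over all processes if and only if $\mathrm{Ldim}(\mathcal F)<\infty$.*

In the first case the optimal rate is $\sqrt{\mathrm{VCdim}(\mathcal F)/n}$. In both cases the guarantee is a number that is fixed before the data are seen. This is the feature that we now relax.

## 4 Certifiable Learnability

A *certified rule at level $\delta$* is a pair of maps $\hat f_n:\mathcal Z^n\to\mathcal F$ and $\hat\varepsilon_n:\mathcal Z^n\to[0,1]$ such that
$$
\mathbf P\big(\rho_n(\hat f_n)>\hat\varepsilon_n\big)\le\delta\qquad\text{for every joint law }\mathbf P\text{ of }Z_{1:n}.
$$
We call $\hat\varepsilon_n$ the width. The minimax value is
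$$
V^{\rm cert}_{n,\delta}(\mathcal F)=\inf_{(\hat f_n,\hat\varepsilon_n)}\ \sup_P\ \mathbb E_{P^{\otimes n}}\,\hat\varepsilon_n ,
$$
where the infimum is over certified rules at level $\delta$.

**Definition 1.** The class $\mathcal F$ is *certifiably learnable* if $V^{\rm cert}_{n,\delta}(\mathcal F)\to0$ as $n\to\infty$ for every $\delta\in(0,1)$.

A holdout sample does not solve this problem. It can certify the loss of the output, but it gives no lower bound on $\inf_g\ell(\bar P_n,g)$, whose minimizer depends on the path.

The matching law of large numbers turns out to be
$$
\lim_{n\to\infty}\ \sup_{\mathbf P:\ X_{1:n}\text{ exchangeable}}\ \sup_{\mathcal A}\ \mathbb E\,\Delta_n=0. \tag{1}
$$
Here the labels and the filtration are arbitrary. In particular, the filtration may contain information about future inputs.

Next we define the combinatorial parameter. A *marked tree* consists of an $\mathcal X$-valued tree $\mathbf x$ and a $\{\pm1\}$-valued tree $\mathbf y$ of marks, of the same depth. It is *shattered* by $V\subseteq\mathcal F$ if, for every path $\epsilon$, some $f\in V$ has $f(\mathbf x_t)=\epsilon_t\mathbf y_t$ for all $t$. By default $V=\mathcal F$. The *record* of a path is the sequence $(\mathbf x_t:\epsilon_t=+1)$, in order of increasing $t$. A marked tree *obeys* a family $\mathcal T$ of finite sequences if all its records belong to $\mathcal T$.

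A family $\mathcal T$ is *$j$-complete* if it is closed under prefixes and every sequence in $\mathcal X^j$ has at least one rearrangement in $\mathcal T$.

**Definition 2.** The *ordering dimension* $\mathrm{Odim}(\mathcal F)$ is the supremum of all $j$ such that every $j$-complete family is obeyed by some shattered marked tree of depth $j$.

If this property fails for $j$, then it fails for every larger value. To see this, add to $\mathcal T$ all extensions of its members of length $j$, and truncate trees at depth $j$.

Clearly $\mathrm{Odim}(\mathcal F)\le\mathrm{Ldim}(\mathcal F)$. Thresholds on $\mathbb R$ have ordering dimension at most $2$. Indeed, the prefixes of triples with $x_2\le x_1\le x_3$ form a $3$-complete family. But on any path of a shattered tree, the second and third points lie strictly on the same side of the first.

The link between this parameter and probability is a game of $n$ rounds. An opponent secretly fixes $f\in\mathcal F$, *inputs* $x_{1:n}$ and *decoys* $x'_{1:n}$, all points of $\mathcal X$. In round $t$ the player announces $e_t:\mathcal X\to\{-1,0,+1\}$, where $0$ means abstention, and then sees $(x_t,x'_t)$. The round is a *fault* if
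$$
e_t(x_t)\neq f(x_t)\qquad\text{or}\qquad e_t(x'_t)=-f(x'_t).
$$
Thus abstention is free on decoys but not on inputs. After a fault the player is told $f(x_t)$ and $f(x'_t)$. Otherwise it learns only that there was no fault.

**Definition 3.** A *guard* is a deterministic strategy for the player. Its *fault number* $D(x_{1:n})$ is the largest number of faults on inputs $x_{1:n}$, over all $f$ and all decoys.

For a fixed guard, $D(X_{1:n})$ is a function of the observed inputs alone. We start with the lower bounds, which are proved in Appendix B.

**Theorem 2.** *Suppose $\mathrm{Odim}(\mathcal F)=\infty$. Then:*

*(a) $\liminf_nV^{\rm cert}_{n,\delta}(\mathcal F)\ge1/16-\delta$.*

*(b) For every $n$, the supremum in (1) is at least $1/4$.*

*(c) For every $n$ and every guard, the supremum of $\mathbb E\,D(X_{1:n})$ over iid inputs equals $n$.*

For the upper bound, we show that the fault number controls the deviation under every process. Fix a guard and an integer $m\le n$, and let
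$$
M(f)=\sum_{t=m+1}^n\big(\ell(P_t,f)-\ell(Z_t,f)\big),\qquad N_k(f,g)=\#\{t\le k:f(X_t)\ne g(X_t)\}.
$$
The next lemma combines a decoupled tangent sequence with the construction of experts from mistake patterns due to Ben-David et al. (2009).

**Lemma 3.** *Fix any process and filtration, any $\lambda\in(0,1/4]$, and an $\mathcal A_m$-measurable random element $c$ of $\mathcal F$.*

*(a) If $f$ is also an $\mathcal A_m$-measurable element of $\mathcal F$, then with probability at least $1-\delta$,*
$$|M(f)-M(c)|\le3\lambda N_n(f,c)+\frac{\log(2/\delta)}{\lambda}.$$

*(b) With probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$,*
$$|M(f)-M(c)|\le3\lambda N_n(f,c)+\frac{D(X_{1:n})\log(30n)+\log(6/\delta)}{\lambda}.$$

*Proof.* Let $\psi(u',u)=\lambda(u'-u)-3\lambda^2u^2$. For $|v|\le1/4$ we have $e^v\le1+v+v^2$ and $e^{-v-3v^2}\le1-v-v^2$. Hence, if $U,U'\in[-1,1]$ are iid and $\mu=\mathbb E[\lambda U+\lambda^2U^2]$, then
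$$\mathbb E\,e^{\psi(U',U)}\le(1+\mu)(1-\mu)\le1.$$

Adjoin variables $Z'_t=(X'_t,Y'_t)$ that, given $\mathcal A_n$, are independent with laws $P_t$. Given $\mathcal B_{t-1}=\mathcal A_{t-1}\vee\sigma(Z'_{1:t-1})$, the variables $Z_t$ and $Z'_t$ are iid. So for any $\mathcal B_{t-1}$-measurable functions $u_t:\mathcal Z\to[-1,1]$,
$$
W(u)=\exp\sum_{t>m}\psi\big(u_t(Z'_t),u_t(Z_t)\big)\qquad\text{satisfies}\qquad\mathbb E\,W(u)\le1 .
$$
Write $g_f=\ell(\cdot,f)-\ell(\cdot,c)$. For $\sigma\in\{\pm1\}$, Jensen's inequality gives
$$
\mathbb E[W(\sigma g_f)\mid\mathcal A_n]\ge\exp\Big(\lambda\sigma\big(M(f)-M(c)\big)-3\lambda^2N_n(f,c)\Big). \tag{2}
$$
Part (a) follows by applying Markov's inequality to the left side for each sign.

For (b), a *script* $\zeta$ specifies for each round either "no fault" or one of the four pairs of labels. Let $|\zeta|$ be the number of rounds of the second kind. Run the guard on inputs $X_{1:n}$ and decoys $X'_{1:n}$ with feedback $\zeta$, letting it abstain once the feedback becomes impossible. Its announcements $e^\zeta_t$ are $\mathcal B_{t-1}$-measurable. For $z=(x,y)$, put
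$$
u_t^{\zeta,\sigma}(z)=\begin{cases}\sigma\big(\ell(z,e^\zeta_t)-\ell(z,c)\big)&\text{if }e^\zeta_t(x)\ne0,\\1&\text{otherwise,}\end{cases}
\qquad\quad \overline W=\sum_{\zeta,\sigma}(4n)^{-|\zeta|}\,W(u^{\zeta,\sigma}).
$$
Then $\mathbb E\,\overline W\le2(1+1/n)^n\le6$.

Fix $f$ and $\sigma$, and let $\zeta$ be the true feedback for the target $f$. Then $|\zeta|\le D(X_{1:n})$. In a round without a fault,
$$u^{\zeta,\sigma}_t(Z_t)=\sigma g_f(Z_t)\qquad\text{and}\qquad u^{\zeta,\sigma}_t(Z'_t)\ge\sigma g_f(Z'_t).$$
In any other round, the two corresponding values of $\psi$ differ by at most $4\lambda+3\lambda^2\le2$. Since $4e^2\le30$, we obtain
$$\overline W\ge(30n)^{-D(X_{1:n})}\,W(\sigma g_f).$$
Take conditional expectations given $\mathcal A_n$ and use (2). This proves the inequality for every $f$ on the single event $\mathbb E[\overline W\mid\mathcal A_n]\le6/\delta$, which has probability at least $1-\delta$. ∎

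Now suppose $d=\mathrm{VCdim}(\mathcal F)\le n$. Set $m=\lceil\sqrt{dn}\,\rceil$ and $\tau=4(2d+1)\log(n+1)$. Call the inputs *balanced* if
$$
N_n(f,g)\le\frac{2n}m\big(N_m(f,g)+\tau\big)\qquad\text{for all }f,g\in\mathcal F.
$$
For balanced inputs, define
$$
\widehat\Delta_{n,\delta}=\min\left\{1,\ C\sqrt{\frac{d+\log(1/\delta)}n}+C\,\frac{\big(D(X_{1:n})+d+\log(1/\delta)\big)\log^2n}{n}\right\}. \tag{3}
$$
If the inputs are not balanced, or if $n<d$, set $\widehat\Delta_{n,\delta}=1$.

**Theorem 4.** *With a suitable universal constant in (3), the following holds for every guard, process and filtration:*
$$\mathbf P\big(\Delta_n>\widehat\Delta_{n,\delta}\big)\le\delta.$$
*Hence ERM with width $\min\{1,2\widehat\Delta_{n,\delta}\}$ is a certified rule at level $\delta$. Moreover, for $n\ge d$, exchangeable inputs are balanced with probability at least $1-1/n$.*

*Proof.* We chain along nets built from the first $m$ inputs. Let $I\le\log_2n$ be the least nonnegative integer with $2^{-I}m\le\tau$. For $0\le i\le I$, choose $\mathcal N_i\subseteq\mathcal F$, depending only on $X_{1:m}$, so that $\log|\mathcal N_i|\le Cd(i+1)$ and every $f$ has an approximant $\pi_if\in\mathcal N_i$ with $N_m(f,\pi_if)\le2^{-i}m$. Take $\mathcal N_0=\{f_0\}$ for a fixed $f_0$. For $1\le i\le I$ we have $\tau<2^{1-i}m$. So on balanced inputs,
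$$
N_n(\pi_if,\pi_{i-1}f)\le10\cdot2^{-i}n,\qquad N_n(f,\pi_If)\le\frac{4n\tau}m\le C\sqrt{dn}\,\log n .
$$

For $1\le i\le I$, let $v_i=di+\log(1/\delta)$. Apply Lemma 3(a) to all pairs in $\mathcal N_i\times\mathcal N_{i-1}$, with $\lambda=\min\{1/4,\sqrt{2^iv_i/n}\}$ and total failure probability $2^{-i-1}\delta$. On balanced inputs this gives, for all $f$,
$$|M(\pi_if)-M(\pi_{i-1}f)|\le C\big(\sqrt{2^{-i}nv_i}+v_i\big).$$
Next apply Lemma 3(b) to each $c\in\mathcal N_I$, with $\lambda=1/(8\log n)$ and total failure probability $\delta/4$. On balanced inputs this gives, for all $f$,
$$|M(f)-M(\pi_If)|\le C\sqrt{dn}+C\big(D(X_{1:n})+d+\log(1/\delta)\big)\log^2n.$$
Azuma's inequality gives $|M(f_0)|\le C\sqrt{n\log(8/\delta)}$ except with probability $\delta/4$. The first $m$ rounds contribute at most $m\le2\sqrt{dn}$ to $n\Delta_n$. Adding these bounds yields (3).

For the last claim, condition on the multiset of inputs. There are at most $(n+1)^{2d}$ pairs of restrictions $(f,g)$. For each pair, $N_m(f,g)$ is hypergeometric with mean $\mu=mN_n(f,g)/n$. Balance fails for this pair only if $N_m(f,g)<\mu/2-\tau$. This requires $\mu>2\tau$, and then it has probability at most $e^{-\mu/8}\le(n+1)^{-2d-1}$. ∎

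It remains to find a good guard. Finite ordering dimension only supplies one favorable ordering of each $j$-tuple, for one fixed $j$. The next theorem, proved in Appendix A, amplifies this to almost all orderings of a long sequence.

**Theorem 5.** *Suppose $\mathrm{Odim}(\mathcal F)<j$, where $j\ge2$. There is a constant $C_j$, depending only on $j$, such that for every $n$ some guard satisfies*
$$\mathbb E\,D(X_{1:n})\le\sqrt n\,e^{C_j\sqrt{\log n}}$$
*for all exchangeable $X_{1:n}$.*

We can now prove the characterization.

**Theorem 6.** *For binary classification with the $0$-$1$ loss, the following are equivalent:*

1. *$\mathcal F$ is certifiably learnable.*
2. *For every fixed $\delta$, ERM can be certified at level $\delta$ with expected width at most $n^{-1/2}e^{O(\sqrt{\log n})}$, uniformly over all processes with exchangeable inputs.*
3. *The law of large numbers (1) holds.*
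4. *$\mathrm{Odim}(\mathcal F)<\infty$.*

*If these conditions fail, then $\liminf_nV^{\rm cert}_{n,\delta}(\mathcal F)\ge1/16-\delta$.*

*Proof.* Condition 2 implies condition 1. Theorem 2 shows that each of conditions 1 and 3 implies condition 4, and it gives the last statement.

Assume condition 4 and take the guards of Theorem 5. On any ordering of a shattered set of $n$ points, the opponent can force $n$ faults. A uniformly random ordering is exchangeable, so Theorem 5 rules out large shattered sets. Thus $\mathrm{VCdim}(\mathcal F)<\infty$, and Theorem 4 gives condition 2. It also gives $\mathbb E\Delta_n\le\mathbb E\widehat\Delta_{n,1/n}+1/n$ for every filtration, which proves condition 3. ∎

For small fixed $\delta$, the exponent $1/2$ cannot be improved, even if validity is required only under iid sampling. This follows from Markov's inequality and the agnostic lower bound of order $\sqrt{d/n}$ (Anthony and Bartlett, 1999, Chapter 5). So the optimal width is either $n^{-1/2+o(1)}$ or bounded away from zero. Rates such as $n^{-1/3}$ or $1/\log n$ do not occur.

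### 4.1 Examples

Let $\mathcal F$ be certifiably learnable. The error bar is valid under every process, so the only question in each example is its width.

**Mixtures of IID Processes.** The inputs are exchangeable, so the expected width is at most $n^{-1/2+o(1)}$. No separation between the components is needed.

**Arbitrary Labels.** The width depends only on the inputs. The same rate therefore holds for iid inputs whose labels drift, have long memory, or are chosen with knowledge of future inputs.

**Mixing at an Unknown Rate.** For each $g\le n/2$, split $[n]$ into its residue classes $R_1,\dots,R_g$ modulo $g$. A subsequence $Z_{t_1},Z_{t_2},\dots$ has conditional laws $P_{t_1},P_{t_2},\dots$ for the filtration $(\mathcal A_{t_{k+1}-1})_k$, completed by $\mathcal A_n$. By Theorem 4 and a union bound, under every process,
$$
\Delta_n\le\min_g\sum_{i=1}^g\frac{|R_i|}n\,\widehat\Delta_{|R_i|,\,\delta/(2g^3)}(X_{R_i})
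$$
with probability at least $1-\delta$. Suppose the inputs are stationary and $\beta$-mixing. Then $X_{R_i}$ is within total variation $|R_i|\beta(g)$ of an iid sample (Yu, 1994). Letting $n/g$ grow slowly shows that the expected bound tends to zero. Under geometric mixing, taking $g$ of order $\log n$ gives $n^{-1/2+o(1)}$. The rule does not need to know or estimate the mixing coefficients.

## 5 Which Classes Are Certifiably Learnable?

### 5.1 Definable Classes

For familiar classes there is an explicit guard. Its fault number is controlled by a statistic that checks whether some simple region suddenly receives many more inputs than before.

Let $d=\mathrm{VCdim}(\mathcal F)<\infty$. Let $\mathcal D_k$ consist of the sets
$$
E(V;u_1,\dots,u_i)=\{x:V\text{ shatters the tuple }(u_1,\dots,u_i,x)\},\qquad0\le i\le d,
$$
where $V$ is the set of functions in $\mathcal F$ that agree with at most $k$ given labeled examples. Let $d_k=\mathrm{VCdim}(\mathcal D_k)$. With $m$ ranging over the numbers $1,2,4,\dots$ below $n$, define
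$$
\kappa_k(x_{1:n})=\max_m\ \max_{E\in\mathcal D_k}\Big(\#\{m<t\le\min(2m,n):x_t\in E\}-2\,\#\{t\le m:x_t\in E\}\Big).
$$
This is nonnegative because $\emptyset\in\mathcal D_k$.

**Lemma 7.** *Let $a\ge1$ and $k=\lceil4d\log(1+a)\rceil$. There is a guard with*
$$D(x_{1:n})\le Ck\Big(\frac{dn}a+\big(\kappa_k(x_{1:n})+1\big)\log n\Big).$$
*For exchangeable inputs, $\mathbb E\,\kappa_k\le C(d_k+1)\log n$.*

*Proof.* The guard plays arbitrarily in round 1 and then works in epochs $(m,2m]$. At the start of each epoch it sets $V=\mathcal F$. Give an index set $S\subseteq[m]$ the weight $(a/m)^{|S|}$. Let $\Phi(V)$ be the total weight of the sets $S$ such that $V$ shatters $x_S$. For nonempty $V$ we have $1\le\Phi(V)\le(1+a)^d$.

At a point $x$, the guard predicts a label $y$ with $\Phi(V_{x,-y})\le\frac34\Phi(V)$, and abstains if there is none. After a wrong prediction at an input or decoy $x$, it replaces $V$ by $V_{x,f(x)}$. The target stays in $V$, so there are at most $d\log(1+a)/\log(4/3)\le k$ such updates in an epoch.

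Fix one of the at most $k+1$ values that $V$ takes in the epoch. Draw $S$ from the sets shattered by $V$, with probability proportional to weight. If the guard abstains at $x$, then with probability more than $1/2$ both $V_{x,+1}$ and $V_{x,-1}$ shatter $x_S$. This event says exactly that $x\in E(V;x_S)$. Counting each shattered set $S'$ once for each of its elements gives
$$
\mathbb E_S\,\#\{t\le m:x_t\in E(V;x_S)\}=\frac1{\Phi(V)}\sum_{S'\text{ shattered}}|S'|\,(a/m)^{|S'|-1}\le\frac{dm}a .
$$
So the expected number of inputs of the epoch that lie in $E(V;x_S)$ is at most $2dm/a+\kappa_k$. The guard therefore abstains on at most $4dm/a+2\kappa_k$ inputs while in state $V$. Summing over states and epochs proves the first claim.

For the second claim, fix $m$ and condition on the multiset of the first $\min(2m,n)$ inputs. Suppose $E$ contains $c$ of them, of which $H$ are among the first $m$. Then $H$ is hypergeometric with mean at least $c/2$, and the difference in the definition of $\kappa_k$ is $c-3H$. It exceeds $u\ge0$ only if $c>u$ and $H<c/3$, which has probability at most $e^{-u/18}$. Thus
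$$\mathbf P(\kappa_k>u)\le\lceil\log_2n\rceil(n+1)^{d_k}e^{-u/18}.$$
Integrating this tail finishes the proof. ∎

A first order structure is *NIP* if every definable family of sets in it has finite VC dimension. The real field with exponentiation is an example (Laskowski, 1992; Wilkie, 1996). Fixed architectures with ReLU, sigmoid or softmax units are definable in it.

Call $\mathcal F=\{f_\theta:\theta\in\mathbb R^q\}$ on $\mathbb R^p$ *semialgebraic* if $f_\theta(x)$ is determined by the signs of $s$ polynomials of degree at most $r$ in $(x,\theta)$. Put $\Lambda=p+q+\log(2sr)$. For halfspaces and ReLU networks, $\Lambda$ is at most linear in the size of the model.

**Theorem 8.** *(a) If $d<\infty$ and $d_k<\infty$ for every $k$, then $\mathcal F$ is certifiably learnable. This holds for every class definable in an NIP structure.*

*(b) If $\mathcal F$ is semialgebraic, then ERM can be certified at level $\delta$ so that, for all processes with exchangeable inputs,*
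$$
\mathbb E\,\hat\varepsilon_n\le C\sqrt{\frac{d+\log(1/\delta)}n}+\frac{(\Lambda\log n)^C\log(2/\delta)}n .
$$

*Proof.* (a) In Lemma 7, fix $a$ so large that $Ckd/a\le1/4$. For large $n$ we then have $\mathbb E\,D\le n/2$ for all iid inputs. By Theorem 2(c), the ordering dimension is finite, and Theorem 6 applies. If $\mathcal F$ is definable, then each $\mathcal D_k$ is a finite union of definable families.

(b) We use two standard bounds.

* An existential formula with $q$ quantified variables, $l$ free variables and $s'$ polynomials of degree at most $r$ is equivalent to a quantifier free formula with at most $(2s'r)^{Cql}$ polynomials of degree at most $(2r)^{Cq}$ (Basu et al., 2006, Chapter 14).
* A family with $l$ real parameters, defined by a quantifier free formula with $s''$ polynomials of degree at most $r''$, has VC dimension at most $Cl\log(2s''r'')$ (Goldberg and Jerrum, 1995).

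The second bound gives $d\le C\Lambda^2$. Fix the number of examples defining $V$, their labels, and the number $i$. There are at most $(d+1)2^{k+1}$ choices. For each choice, membership in $E(V;u_{1:i})$ is a conjunction of at most $2^{d+1}$ existential formulas with $l\le p(k+d+1)$ and $s'\le s(k+d+1)$. Hence $d_k\le(k\Lambda)^C$. Lemma 7 with $a=n$ now gives $\mathbb E\,D\le(\Lambda\log n)^C$, and Theorem 4 finishes the proof. ∎

The leading term in (b) is the optimal iid rate, with no logarithmic factor. In (b), the guard, its fault number and the nets can all be chosen semialgebraically. Lemma 3, Theorem 4 and Lemma 7 use countability only to ensure that these objects are measurable. Part (b) therefore holds for arbitrary Borel laws as well.

### 5.2 A VC Class That Is Not Certifiably Learnable

Theorem 8 might suggest that every VC class is certifiably learnable. The next result, proved in Appendix B, shows that this is false.

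**Theorem 9.** *There is a countable class $\mathcal F$ on a countable domain with $\mathrm{VCdim}(\mathcal F)\le2$ and $\mathrm{Odim}(\mathcal F)=\infty$.*

For this class ERM has expected regret $O(n^{-1/2})$ on iid data. Yet no inspection of the sample can replace the assumption of independence. Together with the example of thresholds, this shows that both of the following implications are strict:
$$
\text{online learnable}\ \Longrightarrow\ \text{certifiably learnable}\ \Longrightarrow\ \text{iid learnable}.
$$

## 6 Conclusion

Finite Littlestone dimension is needed for a guarantee that holds under all processes and is fixed in advance. Once the guarantee may depend on the observed path, the right condition is finite ordering dimension. Standard parametric classes satisfy it, and semialgebraic classes retain their iid rate.

Several questions remain. First, we do not know whether the factor $e^{O(\sqrt{\log n})}$ in Theorem 6 can be removed. Second, we have not addressed the cost of computing the width. Third, our lower bound concerns rules that output a member of the class, as in the definition of Dawid and Tewari, and improper rules may be more powerful. Finally, regression calls for a scale sensitive version of the ordering dimension.

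## Appendix A Relating the Ordering Dimension to the Fault Number

This appendix proves Theorem 5. We identify a property that most paths of a shattered tree have, but that no long subsequence of a random ordering is likely to have. A variant of Littlestone's (1988) standard optimal algorithm then gives the guard.

### A.1 Ranks and Guards

Let $\mathcal T$ be closed under prefixes. For a finite sequence $h$ and $V\subseteq\mathcal F$, let $r_{\mathcal T}(h,V)$ be the supremum of the depths of marked trees shattered by $V$ such that $h$, followed by any record, lies in $\mathcal T$. This is at least $0$ if $h\in\mathcal T$ and $V\ne\emptyset$. Otherwise we set it to $-1$. The rank is monotone in $V$. Joining two trees under a root with point $x$ and mark $y$ shows that, for $q\ge0$,
$$
r_{\mathcal T}(hx,V_{x,y})\ge q\ \text{ and }\ r_{\mathcal T}(h,V_{x,-y})\ge q\quad\Longrightarrow\quad r_{\mathcal T}(h,V)\ge q+1. \tag{4}
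$$

**Lemma 10.** *Suppose $\mathcal H$ is closed under subsequences and $r_{\mathcal H}(\emptyset,\mathcal F)\le K$. Then some guard has $D(x_{1:n})\le K$ for all $x_{1:n}\in\mathcal H$.*

*Proof.* The guard keeps a state $(h,V)$, initially $(\emptyset,\mathcal F)$. At a point $x$ it predicts a label $y$ with $r_{\mathcal H}(hx,V_{x,y})\ge r_{\mathcal H}(h,V)$, and abstains if there is none. The state changes only after a fault.

If the guard predicted wrongly at some $u\in\{x_t,x'_t\}$, it moves to $(h,V_{u,f(u)})$. The rank drops by (4). Otherwise it abstained at $x_t$, and it moves to $(hx_t,V_{x_t,f(x_t)})$. The rank drops by the definition of abstention.

Throughout, $f\in V$ and $h$ is a subsequence of $x_{1:n}$. So the rank stays nonnegative. ∎

### A.2 Poor Sequences

Since $\mathrm{Odim}(\mathcal F)<j$, we can fix a $j$-complete family $\mathcal T$ with $r_{\mathcal T}(\emptyset,\mathcal F)<j$. Let
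$$w=\lceil2j\log_2(2n+1)\rceil+2.$$
All index tuples below are increasing. A *veto* assigns a set $\Gamma(I)$ of at most $w$ indices to each index tuple $I$ of length less than $j$, including the empty tuple. A tuple $(i_1,\dots,i_j)$ *escapes* the veto if $i_{k+1}\notin\Gamma(i_1,\dots,i_k)$ for all $0\le k<j$.

A finite sequence $x$ is *poor* if there is a veto such that no escaping $j$-tuple $I$ has $x_I\in\mathcal T$. Every subsequence of a poor sequence is poor.

**Lemma 11.** *For $1\le L\le n$, every shattered marked tree of depth $2L$ has a poor record of length at least $L$.*

*Proof.* Follow a uniformly random path. Let $x_t$ be its point at level $t$, and let $V_t\neq\emptyset$ be the set of functions consistent with its first $t$ edges. Call a tuple of levels $I=(i_1,\dots,i_k)$, with $k\le j$, *low* if
$$r_{\mathcal T}(x_I,V_{i_k})<j-k.$$
Here $i_0=0$ and $V_0=\mathcal F$, so the empty tuple is low.

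Let $I$ be low with $k<j$, and put $q=j-k-1$. Call a level $t>i_k$ *live* for $I$ if
$$r_{\mathcal T}\big(x_Ix_t,(V_{t-1})_{x_t,y}\big)\ge q$$
for some label $y$. Choose such a $y$ as a function of the first $t-1$ edges. Say that the level is *missed* if the path gives $x_t$ the label $-y$. Given the past, a live level is missed with probability $1/2$.

We claim that at most $q$ live levels are missed. Suppose $t_1<\dots<t_{q+1}$ are missed. Liveness implies $x_I\in\mathcal T$, so $r_{\mathcal T}(x_I,V_{t_{q+1}})\ge0$. Apply (4) at $t_{q+1},t_q,\dots,t_1$ in turn, using monotonicity in $V$ between these levels. This gives $r_{\mathcal T}(x_I,V_{t_s-1})\ge q+2-s$ for each $s$. For $s=1$ it implies $r_{\mathcal T}(x_I,V_{i_k})\ge j-k$, which contradicts lowness.

Consequently, the probability that a given $I$ is low and has at least $w$ live levels is at most $2^{-w}\sum_{i<j}\binom wi$. This probability is zero unless $w\le2n$, so in all cases it is at most $2^{-w}(2n+1)^j$. There are at most $(2n+1)^j$ tuples. With probability at least $3/4$, therefore, every low tuple of length less than $j$ has fewer than $w$ live levels. With probability at least $1/2$, the path has at least $L$ plus signs. Fix a path with both properties.

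Let $\Gamma(I)$ be the set of live levels if $I$ is low, and the empty set otherwise. Appending a level that is not live to a low tuple gives a low tuple. So every escaping $j$-tuple $I$ is low. This means $r_{\mathcal T}(x_I,V_{i_j})<0$, that is, $x_I\notin\mathcal T$. Hence $x_{1:2L}$ is poor, and so is the record of the path. ∎

Let $p(L)$ be the maximum, over $x\in\mathcal X^L$, of the number of permutations of $[L]$ that rearrange $x$ into a poor sequence.

**Lemma 12.** *Let $b\ge j$ be an integer. Put $\nu=j^{2j+1}w+1$, $q=\nu b^j$ and $L_0=jq\log_2b$. If $L=b^s$, then*
$$p(L)\le\big(L_0(2j)^s\big)^L.$$

*Proof.* We first record a multivalued form of Sauer's lemma (compare Daniely et al., 2015). Suppose that no projection of $\mathcal C\subseteq[b]^L$ onto $q$ coordinates contains a product of $j$-element sets. Then
$$|\mathcal C|\le j^Lb^{jq}. \tag{5}$$
We prove this for all $q$ by induction on $L$. The case $L=0$ is trivial, and for $q=0$ the hypothesis means that $\mathcal C$ is empty. Let $\mathcal C'$ be obtained by deleting the last coordinate. For a $j$-set $B\subseteq[b]$, let $\mathcal C_B$ consist of the members of $\mathcal C'$ that extend to $\mathcal C$ by every value in $B$. Then $\mathcal C_B$ satisfies the hypothesis with $q-1$. Since $u\le j-1+\binom uj$ for every integer $u\ge0$,
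$$
|\mathcal C|\le(j-1)|\mathcal C'|+\sum_B|\mathcal C_B|\le(j-1)j^{L-1}b^{jq}+b^j\,j^{L-1}b^{j(q-1)}=j^Lb^{jq}.
$$

We now prove the lemma by induction on $s$. If $L\le L_0$, then $p(L)\le L!\le L_0^L$. Otherwise fix $x\in\mathcal X^L$ and divide the positions into $b$ consecutive blocks of equal length. Each poor rearrangement determines a map $[L]\to[b]$, sending each original index to its new block. Let $\mathcal C$ be the set of these maps.

We check that $\mathcal C$ satisfies the hypothesis of (5). If it does not, the pigeonhole principle gives a set $A$ of $\nu$ indices and a single set $B$ of $j$ blocks such that every map $A\to B$ comes from a poor rearrangement. By completeness, each $j$-subset of $A$ has an order in which it spells a member of $\mathcal T$. A uniformly random map $A\to B$ places the subset into distinct blocks, in that order, with probability $j^{-j}$. So some poor rearrangement, restricted to $A$, has at least
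$$j^{-j}\binom\nu j\ge j^{-2j}\nu^j>jw\nu^{j-1}$$
$j$-tuples that spell members of $\mathcal T$. But in a sequence of length $\nu$, at most $jw\nu^{j-1}$ tuples fail to escape a given veto. The restricted sequence is therefore not poor, a contradiction.

By (5), $|\mathcal C|\le j^L2^{L_0}\le(2j)^L$. Each block of a poor sequence is poor. Hence $p(L)\le(2j)^Lp(L/b)^b$, which completes the induction. ∎

*Proof of Theorem 5.* Take $b=\max\{j,\lceil e^{\sqrt{\log n}}\rceil\}$ and $K=L_0(2j)^{\sqrt{\log n}}$. Both are $e^{O_j(\sqrt{\log n})}$. By Lemma 12, $p(L)\le K^L$ for every power $L\le n$ of $b$. Let $L$ be the least power of $b$ with $L^2\ge e^3nK$. Then $L=\sqrt n\,e^{O_j(\sqrt{\log n})}$. If $L>n$, any guard will do, so assume $L\le n$.

Let $\mathcal H$ consist of the sequences that have no poor subsequence of length $L$. This family is closed under subsequences, and $r_{\mathcal H}(\emptyset,\mathcal F)<2L$ by Lemma 11. Lemma 10 gives a guard with $D\le2L$ on $\mathcal H$. For exchangeable inputs,
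$$
\mathbf P(X_{1:n}\notin\mathcal H)\le\binom nL\frac{p(L)}{L!}\le\Big(\frac{e^2nK}{L^2}\Big)^L\le e^{-L}\le\frac1n .
$$
Therefore $\mathbb E\,D(X_{1:n})\le2L+1$. ∎

## Appendix B Proofs of Lower Bounds

A *fork system* of depth $n$ consists of $\mathcal X$-valued trees $\mathbf a,\mathbf b$, a sign-valued tree $\mathbf s$, and functions $f_\epsilon\in\mathcal F$ for $\epsilon\in\{\pm1\}^n$, such that along every path
$$
f_\epsilon(\mathbf a_t)=-\epsilon_t\mathbf s_t,\qquad\text{and}\qquad f_\epsilon(\mathbf b_t)=\mathbf s_t\ \text{ whenever }\epsilon_t=+1. \tag{6}
$$
In particular $\mathbf a_t\ne\mathbf b_t$. The *output* $x(\epsilon)\in\mathcal X^n$ has $x_t(\epsilon)=\mathbf a_t$ if $\epsilon_t=-1$, and $x_t(\epsilon)=\mathbf b_t$ otherwise. In both cases $f_\epsilon(x_t(\epsilon))=\mathbf s_t$.

The next lemma says that no test can reject the outputs of all fork systems while accepting iid samples.

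**Lemma 13.** *Suppose $\mathrm{Odim}(\mathcal F)=\infty$. Let $\phi:\mathcal X^n\to[0,1]$, let $\phi^*$ be the supremum of $\mathbb E\phi(X_{1:n})$ over iid inputs, and let $\eta>0$. Then some fork system of depth $n$ has $\phi(x(\epsilon))\le\phi^*+\eta$ for every $\epsilon$.*

*Proof.* Take an integer $J\ge\max\{3n,n^2/\eta\}$. Let $\mathcal T$ consist of the prefixes of the sequences $x\in\mathcal X^J$ with $\phi(x_{1:n})\le\phi^*+\eta$. Sampling $n$ of $J$ indices with and without replacement gives laws within total variation $n^2/J$. So a uniformly random rearrangement of any $x\in\mathcal X^J$ has $\mathbb E\phi\le\phi^*+\eta$ on its first $n$ terms. Hence $\mathcal T$ is $J$-complete, and some shattered marked tree of depth $J$ obeys it.

Start at the root of this tree and repeat the following step $n$ times. Consider the current node and the next two nodes reached by minus edges. Two of these three nodes have the same mark, which we call $\mathbf s_t$. Let $\mathbf a_t$ be the point at the upper one and $\mathbf b_t$ the point at the lower one. If $\epsilon_t=-1$, move to the plus child of the upper node. If $\epsilon_t=+1$, move to the plus child of the lower node.

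Each step descends at most three levels and adds exactly $x_t(\epsilon)$ to the record. Thus $x(\epsilon)\in\mathcal T$. Any function consistent with the traversed edges satisfies (6). ∎

*Proof of Theorem 2(a).* Fix a certified rule, and let $v$ be its worst expected width under iid sampling. Under every process, $\mathbb E\rho_n(\hat f_n)\le\mathbb E\hat\varepsilon_n+\delta$.

Suppose first that $d=\mathrm{VCdim}(\mathcal F)$ is infinite. Sample uniformly from $2n$ shattered points, labeled by a uniformly random pattern. At least half the points are unseen, so the expected regret is at least $1/4$. Thus $v\ge1/4-\delta$.

Now suppose $d<\infty$. Let $\xi_{1:n}$ be independent uniform signs, and apply Lemma 13 to
$$\phi(x)=\mathbb E_\xi\,\hat\varepsilon_n\big((x_t,\xi_t)_{t\le n}\big).$$
Note that $\phi^*\le v$.

For fixed $\omega\in\{\pm1\}$ and $\xi,\alpha\in\{\pm1\}^n$, define a process as follows. At time $t$, let $\epsilon_t$ be a fresh fair coin if $\xi_t\mathbf s_t=\omega$, and let $\epsilon_t=\alpha_t$ otherwise. Output $X_t=x_t(\epsilon)$ and $Y_t=\xi_t$. Past observations determine $\epsilon_{1:t-1}$. So in the natural filtration, $P_t$ is uniform on $\{(\mathbf a_t,\xi_t),(\mathbf b_t,\xi_t)\}$ in the first case and is a point mass in the second.

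Let $X'_t$ be the member of $\{\mathbf a_t,\mathbf b_t\}$ other than $X_t$. The identity $\xi_t\mathbf 1[\xi_t\mathbf s_t=\omega]=(\xi_t+\omega\mathbf s_t)/2$ gives
$$
n\,\ell(\bar P_n,f)=\frac n2+\frac\omega4S(f)-\frac12R(f),
$$
where
$$
S(f)=\sum_t\mathbf s_t\,\frac{f(X_t)-f(X'_t)}2,\qquad R(f)=\sum_t\xi_t\,\frac{3f(X_t)+f(X'_t)}4 .
$$

Average over these processes by drawing $\omega,\xi,\alpha$ uniformly. Then $\epsilon,\xi,\omega$ are independent and uniform. The sample and the functional $S$ are determined by $(\epsilon,\xi)$, so $\mathbb E[\omega S(\hat f_n)]=0$. Conditioning on $\epsilon$ gives $\mathbb E\sup_fR(f)\le C\sqrt{dn}$. Hence
$$\mathbb E\,\ell(\bar P_n,\hat f_n)\ge\tfrac12-C\sqrt{d/n}.$$

As a comparator, take $g=f_\epsilon$ if $\omega=-1$, and a fixed $g=f_0$ if $\omega=+1$. Then $\mathbb E\,R(g)=0$. The sum $S(f_0)$ consists of martingale differences, so it has mean zero. By (6), every term of $S(f_\epsilon)$ is nonnegative, and the term equals $1$ when $\epsilon_t=+1$. Thus $\mathbb E[\omega S(g)]\le-n/4$, and
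$$\mathbb E\,\ell(\bar P_n,g)\le\tfrac12-\tfrac1{16}.$$

The rule is valid under each process in the average. Therefore
$$
\tfrac1{16}-C\sqrt{d/n}\le\mathbb E\rho_n(\hat f_n)\le\mathbb E\phi(x(\epsilon))+\delta\le v+\eta+\delta .
$$
Since the rule and $\eta$ were arbitrary, the claim follows. ∎

*Proof of Theorem 2(b).* In $\ell_1(\mathcal X^n)$, consider the convex hull of the iid laws and the convex hull of the laws of outputs of fork systems under uniform $\epsilon$. If these sets were at positive distance, the Hahn–Banach theorem would give a bounded function strictly separating them. After rescaling to $[0,1]$, this function would contradict Lemma 13. So for every $\gamma>0$ there are a random fork system $\Theta$, its output $\widetilde X_{1:n}$ along an independent uniform path, and an exchangeable $X_{1:n}$, coupled so that $\mathbf P(X\ne\widetilde X)\le\gamma$.

For either input process, use the filtration generated by $\Theta$ and the inputs so far. Let the label at time $t$ be $\mathbf s_t$ at the node determined by the past inputs, or $+1$ if there is no such node. For $\widetilde X$, the function $f_\epsilon$ has zero loss in every round. It has conditional loss $1/2$ whenever $\epsilon_t=+1$. So the expected deviation for $\widetilde X$ is at least $1/4$.

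The laws of $(\Theta,X)$ and $(\Theta,\widetilde X)$ are within total variation $\gamma$. By the triangle inequality, their conditional laws at each time are within expected total variation $2\gamma$. Hence $\mathbb E\Delta_n\ge1/4-3\gamma$ for $X$. ∎

*Proof of Theorem 2(c).* Apply Lemma 13 with $\phi=D/n$. The opponent walks down the fork system and uses $\mathbf a_t$ as the decoy in round $t$. If $e_t(\mathbf a_t)\ne\mathbf s_t$, it takes $\epsilon_t=-1$, and the guard faults on the input $\mathbf a_t$. Otherwise it takes $\epsilon_t=+1$, and the guard faults on the decoy. By (6), the revealed labels are known at each step and agree with $f_\epsilon$ for the final path. The guard is deterministic, so this play can be fixed in advance. Thus $1=\phi(x(\epsilon))\le\phi^*+\eta$ for every $\eta>0$. ∎

The last proof uses a Ramsey theorem for structures with partial functions (Evans et al., 2021, Theorem 1.3, applied to the class of all finite structures). An *embedding* is an injection that preserves whether each function is defined at each tuple and commutes with the functions. For ordered structures it must also preserve the order. A *copy* is the image of an embedding.

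> For finite linearly ordered structures $\mathsf A,\mathsf B$ and any finite number of colors, there is a finite linearly ordered structure $\mathsf C$ with the following property. For every coloring of the copies of $\mathsf A$ in $\mathsf C$, there is a copy of $\mathsf B$ in which all copies of $\mathsf A$ have the same color.

*Proof of Theorem 9.* Fix $j\ge2$. Let $T$ consist of all sign strings of length less than $j$, together with extra points $p_1,\dots,p_j$. For strings, write $u\prec v$ if $u$ followed by $-1$ is a prefix of $v$. The extra points are comparable to nothing. Give $p_i$ the *grade* $i$, and give a string the grade one plus its number of plus signs.

For $\epsilon\in\{\pm1\}^j$, let
$$G_\epsilon=\{\epsilon_{1:t-1}:\epsilon_t=-1\}.$$
This set is a chain and is closed downward under $\prec$. The marked tree with points $\mathbf x_t=\epsilon_{1:t-1}$ and all marks $-1$ is shattered by the functions whose positive sets are the $G_\epsilon$. Each record is an antichain whose $i$th term has grade $i$. Appending extra points completes it to such an antichain of length $j$.

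Equip $T$ with one partial binary function $F_z$ for each $z\in T$. Set $F_z(u,v)=z$ if $u\prec v$ or $v\prec u$, and leave it undefined otherwise. For each permutation $\pi$ of $[j]$, let $T_\pi$ be $T$ with a linear order in which grade $i$ precedes grade $i'$ whenever $\pi(i)<\pi(i')$. Let $\mathsf B$ be the disjoint union of the $T_\pi$, ordered one after another. Let $\mathsf A$ consist of $j$ ordered points with no function defined. Take $\mathsf C_j$ from the Ramsey theorem with $j!$ colors.

Let $\mathcal X$ be the disjoint union of the $\mathsf C_j$ over $j\ge2$. Let $\mathcal F$ consist of the functions with positive set $\iota(G_\epsilon)$, over all $j$, all $\epsilon$, and all embeddings $\iota$ of the unordered structure $T$ into $\mathsf C_j$.

We first show that $\mathrm{VCdim}(\mathcal F)\le2$. A shattered triple would lie in one positive set, so it would have the form $\iota u,\iota v,\iota w$ with $u\prec v\prec w$. Suppose a positive set $\iota'(G_{\epsilon'})$ contains $\iota v$ and $\iota w$. These two points are then the image of a comparable pair under $\iota'$ as well. So for every $z\in T$,
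$$\iota'(z)=F_z(\iota v,\iota w)=\iota(z).$$
Thus $\iota'=\iota$ and $v\in G_{\epsilon'}$. By downward closure, the positive set also contains $\iota u$. The pattern $(-,+,+)$ is therefore missing.

We now show that $\mathrm{Odim}(\mathcal F)\ge j$ for every $j$. Let $\mathcal T$ be $j$-complete. Color each copy $c_1<\dots<c_j$ of $\mathsf A$ in $\mathsf C_j$ by a permutation $\pi$ with $(c_{\pi(1)},\dots,c_{\pi(j)})\in\mathcal T$. Take a copy of $\mathsf B$ in which all these colors equal one permutation $\pi$, and consider the shattered marked tree in its component $T_\pi$. Each completed record is an antichain of size $j$, and hence a copy of $\mathsf A$. By the choice of order on $T_\pi$, its $i$th term is its $\pi(i)$th smallest element. So the completed record lies in $\mathcal T$, and so does the record, which is a prefix of it. The tree obeys $\mathcal T$. ∎
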